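\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\DOA}{\mathrm{DOA}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Short Proof of Continuity for the Lyapunov Solution Operator
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Learning Lyapunov functions for a whole family of nonlinear systems requires knowing how these functions vary with the dynamics.
Mukherjee, Fitzsimmons, Del Rey Fern\'andez, and Liu recently gave a continuity theorem for the operator that sends a vector field and a dissipation function to the solution of the Lyapunov partial differential equation (PDE).
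In this paper, we give a short, self-contained proof of their theorem.
One change of coordinates carries a given compact subset of the domain of attraction into a small ball, on which a single inequality controls every nearby system for all time.
Integrating the PDE along a perturbed trajectory then completes the proof.
The argument yields a Lipschitz estimate, and it needs neither positivity nor second derivatives of the dissipation function.
\end{abstract}

\section{INTRODUCTION}

Lyapunov functions are the basic certificates of stability for nonlinear systems \cite{khalil}. For an exponentially stable equilibrium, such a function can be obtained on the entire domain of attraction by solving a linear first-order partial differential equation (PDE), whose data are the vector field and a prescribed rate of dissipation \cite{liu2025}. Since models are rarely exact, it matters how the solution responds when these data change.

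Recently, Mukherjee et al.\ \cite{source} proposed to learn the map from data to solution with a neural operator. Their main theorem \cite[Theorem~3]{source} states that this map is continuous on compact subsets of the domain of attraction. Their argument, the only earlier one we know of, rests on three lemmas: robust stability near the origin, uniform decrease away from it, and a bound on hitting times and tails of integrals. It then splits the time axis and compares two flows by Gr\"onwall's inequality. Differentiability of the solution is quoted from \cite{liu2025}.

The separate treatment of points near and far from the origin can be avoided. After a change of time, the flow at a fixed large time is a diffeomorphism of $\Rb^n$ that moves the compact set of interest close to the origin. This diffeomorphism preserves the direction of the vector field. In the new coordinates, the textbook local estimate therefore holds on the whole set.

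In this paper, we use this observation to prove the theorem with one lemma and one identity. There are no hitting times, no splitting of the error integral, and no comparison of flows. The ingredients have earlier sources. Enlarging a small region of attraction by the backward flow is the trajectory reversing method \cite{genesio}, and the flow is used similarly to extend local linearizations in \cite{lan}. Rescaling time to make a vector field complete is standard \cite[Section~3.1]{perko}. Our last step is the representation of an error as the integral of a PDE residual, used by Liu \cite[Theorem~1]{liu2026} for approximate solutions of a fixed system on a set assumed to be invariant. Our contribution is to combine these devices into a short proof. We assume only basic facts on $C^1$ flows and the solvability of the matrix Lyapunov equation.

\section{Problem Formulation}

Let $\phi_f(t,x)$ be the maximal solution of $\dot x=f(x)$ in $\Rb^n$ that starts at $x$. We write $D$ for the derivative in $x$, and $|\cdot|$ for a norm on $\Rb^n$ and the operator norms it induces. For compact $J$, set
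\[
\|u\|_{\infty,J}:=\max_{J}|u|,\qquad
\|u\|_{C^k(J)}:=\sum_{j=0}^k\|D^ju\|_{\infty,J}.
\]
The choice of $|\cdot|$ affects only the constants in our results, so each proof may use a convenient one.

\subsection{Admissible dynamics and dissipation functions}

As in \cite{source}, $\Fc_{st}$ consists of the fields $f\in C^1(\Rb^n;\Rb^n)$ with $f(0)=0$ and $Df(0)$ Hurwitz. The domain of attraction $\DOA(f)$ is the set of $x$ for which $\phi_f(t,x)$ exists for all $t\ge0$ and tends to $0$.

We allow any dissipation function in
\[
\Wc_0:=\{\omega\in C^1(\Rb^n;\Rb)\mid \omega(0)=0\}.
\]
This contains the class $\Wc_{>0}$ of \cite{source}, whose members must also be $C^2$, satisfy $D\omega(0)=0$, and have positive definite Hessian.

\subsection{Local estimates}\label{sec:local}

We recall Lyapunov's indirect method \cite[Chapter~4]{khalil}. Given $f\in\Fc_{st}$, let $A:=Df(0)$, let $P\succ0$ solve $PA+A^TP=-I$, and use the inner product $\langle v,w\rangle:=v^TPw$ and its norm. Then $\langle v,Av\rangle=-\frac12v^Tv$. By continuity of $Df$, there are $c,\rho>0$ such that, for all $v\in\Rb^n$ and all $x$ in the ball $B:=\{|x|\le\rho\}$,
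\begin{equation}\label{eq:local}
\langle v,Df(x)v\rangle\le-c|v|^2,\qquad
\langle x,f(x)\rangle\le-c|x|^2.
\end{equation}
The second inequality follows from the first and $f(x)=\int_0^1Df(sx)x\,ds$. It shows that trajectories cannot leave $B$. Applying \eqref{eq:local} to the system and to its variational equation gives
\begin{equation}\label{eq:decay}
|\phi_f(t,x)|\le e^{-ct}|x|,\qquad |D\phi_f(t,x)|\le e^{-ct}
\end{equation}
for $x\in B$ and $t\ge0$. In particular, the open sets
\begin{equation}\label{eq:UT}
U_T:=\{x\mid \phi_f(T,x)\text{ exists and lies in }\operatorname{int}B\}
\end{equation}
increase with $T\ge0$, and their union is $\DOA(f)$.

\subsection{The Lyapunov PDE and its solution operator}

The Lyapunov PDE is
\begin{equation}\label{eq:pde}
DV(x)f(x)=-\omega(x),\qquad V(0)=0,
\end{equation}
and the \emph{Lyapunov solution operator} is $\Gc(f,\omega):=V_{f,\omega}$, where
\begin{equation}\label{eq:integral}
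V_{f,\omega}(x):=\int_0^\infty\omega(\phi_f(t,x))\,dt,\qquad x\in\DOA(f).
\end{equation}
The following fact is known; see \cite[Proposition~2]{liu2025} for positive definite $\omega$. We include a proof for completeness.

\begin{proposition}[Well-posedness]\label{prop:wellposed}
For $f\in\Fc_{st}$ and $\omega\in\Wc_0$, the integral \eqref{eq:integral} converges and is the unique $C^1$ solution of \eqref{eq:pde} on $\DOA(f)$.
\end{proposition}

\begin{proof}
On $B$, the integrand and its $x$-derivative are bounded by a constant times $e^{-ct}$, by \eqref{eq:decay}. Hence $V:=V_{f,\omega}$ is finite and $C^1$ on $\operatorname{int}B$. The identity
\[
V(x)=\int_0^T\omega(\phi_f(t,x))\,dt+V(\phi_f(T,x))
\]
extends both properties to every $U_T$, and so to $\DOA(f)$. Its derivative in $T$ at $T=0$ gives \eqref{eq:pde}. The difference of two solutions is constant along trajectories, so it equals its value $0$ at the origin.
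\end{proof}

\section{Continuity of the Lyapunov Solution Operator}

\subsection{Main continuity result}

\begin{theorem}[Continuity with a Lipschitz estimate]\label{thm:main}
Let $f\in\Fc_{st}$, $\omega\in\Wc_0$, and let $K\subset\DOA(f)$ be compact. There are a compact set $J$ with
\[
K\subset J\subset\DOA(f)
\]
and constants $r,C>0$ with the following property. If $g\in\Fc_{st}$ satisfies $\|g-f\|_{C^1(J)}\le r$ and $\psi\in\Wc_0$, then $J\subset\DOA(g)$, $V_{g,\psi}\in C^1(J)$, and
\begin{multline}\label{eq:main}
\|V_{g,\psi}-V_{f,\omega}\|_{\infty,J}\\
\le C\bigl(\|g-f\|_{C^1(J)}+\|\psi-\omega\|_{C^1(J)}\bigr).
\end{multline}
\end{theorem}

\begin{remark}
Give $\Fc_{st}\times\Wc_{>0}$ the seminorm $\|g\|_{C^1(J)}+\|\psi\|_{C^2(J)}$, and give $C^1(J)$ the norm $\|\cdot\|_{\infty,J}$. Since $\Wc_{>0}\subset\Wc_0$ and $\|\cdot\|_{C^1(J)}\le\|\cdot\|_{C^2(J)}$, Theorem~\ref{thm:main} shows that $\Gc$ maps a neighborhood of $(f,\omega)$ into $C^1(J)$ and is continuous at $(f,\omega)$. This is \cite[Theorem~3]{source}.
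\end{remark}

The hypothesis does not control $g$ outside $J$, so $J$ has to trap the trajectories of every nearby field. We first construct such a set, and then integrate the PDE along these trajectories.

\subsection{Robust exponential stability on a compact set}

\begin{lemma}[Robust invariance and decay]\label{lem:trap}
Let $f\in\Fc_{st}$ and let $K\subset\DOA(f)$ be compact. There are a compact set $J\supset K$ and constants $r,M,a>0$ such that, whenever $g\in\Fc_{st}$ and $\|g-f\|_{C^1(J)}\le r$, the trajectory $\phi_g(t,x)$ of each $x\in J$ exists and stays in $J$ for all $t\ge0$, and
\begin{equation}\label{eq:trap}
|u(\phi_g(t,x))|\le Me^{-at}\|Du\|_{\infty,J}
\end{equation}
for every $C^1$ map $u$ from $\Rb^n$ to $\Rb$ or $\Rb^n$ with $u(0)=0$.
\end{lemma}

\begin{proof}
Slow the system down by setting
\[
F:=f/m,\qquad m:=1+f^Tf\ge1.
\]
Then $DF(0)=Df(0)$, so $F\in\Fc_{st}$. Also $K\subset\DOA(F)$, because $\phi_f(t,x)=\phi_F(s(t),x)$ with $s(t):=\int_0^tm(\phi_f(\tau,x))\,d\tau\ge t$.

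Take the inner product, the constants $c,\rho$, and the ball $B$ of Section~\ref{sec:local} for the field $F$. The compact set $K$ lies in one of the corresponding sets $U_T$. For this $T$, define
\[
\Phi:=\phi_F(T,\cdot),\qquad J:=\Phi^{-1}(B).
\]
Since $F$ is bounded, its flow exists for all real times, and $\Phi$ is a $C^1$ diffeomorphism of $\Rb^n$ fixing $0$. Thus $J$ is compact and contains $K$. Differentiating $\Phi(\phi_F(s,x))=\phi_F(s,\Phi(x))$ at $s=0$ and multiplying by $m(x)$ gives
\begin{equation}\label{eq:commute}
D\Phi(x)f(x)=m(x)F(\Phi(x)).
\end{equation}
Let $L$ bound both $|D\Phi|$ on $J$ and $|D(\Phi^{-1})|$ on $B$. For $u$ as in the statement, the mean value inequality for $u\circ\Phi^{-1}$ on the convex set $B$ gives
\begin{equation}\label{eq:mvt}
|u(x)|\le L\|Du\|_{\infty,J}\,|\Phi(x)|,\qquad x\in J.
\end{equation}

Set $r:=c/(2L^2)$. For $g$ as in the statement and $x\in J$, write $z(t):=\phi_g(t,x)$ and $y(t):=\Phi(z(t))$. Whenever $y\in B$, we may use \eqref{eq:commute}, then \eqref{eq:local} for $F$ and \eqref{eq:mvt} for $u=g-f$, to obtain
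\begin{align*}
\langle y,\dot y\rangle
&=m(z)\langle y,F(y)\rangle+\langle y,D\Phi(z)(g-f)(z)\rangle\\
&\le-c|y|^2+L^2r|y|^2=-\tfrac{c}{2}|y|^2.
\end{align*}
The right side is negative on $\partial B$, so $y$ cannot leave $B$. Hence $z$ stays in the compact set $J$ and exists for all $t\ge0$, and $|y(t)|\le\rho e^{-ct/2}$. Now \eqref{eq:mvt} at the point $z(t)$ gives \eqref{eq:trap} with $M:=L\rho$ and $a:=c/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $J,r,M,a$ from Lemma~\ref{lem:trap}. With $u(x)=x$, the bound \eqref{eq:trap} shows that $J\subset\DOA(g)$, and the case $g=f$ gives $J\subset\DOA(f)$. By Proposition~\ref{prop:wellposed}, $V_{g,\psi}$ and $V:=V_{f,\omega}$ are $C^1$ on a neighborhood of $J$.

Fix $x\in J$. The trajectory $z(t):=\phi_g(t,x)$ stays in $J$, so \eqref{eq:pde} gives
\[
\psi(z)+\frac{d}{dt}V(z)=(\psi-\omega)(z)+DV(z)(g-f)(z).
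\]
Integrate over $[0,\infty)$. Since $V(z(t))\to0$, the left side yields $V_{g,\psi}(x)-V(x)$. On the right side, apply \eqref{eq:trap} to $u=\psi-\omega$ and to $u=g-f$. The result is
\begin{multline*}
|V_{g,\psi}(x)-V(x)|\le\frac{M}{a}\Bigl(\|D\psi-D\omega\|_{\infty,J}\\
+\|DV\|_{\infty,J}\|Dg-Df\|_{\infty,J}\Bigr).
\end{multline*}
This proves \eqref{eq:main} with $C:=(M/a)(1+\|DV\|_{\infty,J})$.
\end{proof}

\section{Examples}

Two scalar examples, which the proof does not use, explain the choice of $J$ and the form of the estimate.

\subsection{Choice of the compact set}

The proof in \cite{source} takes $J=\{V_{f,\omega}\le\max_KV_{f,\omega}\}$ and asserts that this set is compact. This can fail under the stated hypotheses. Let
\[
f(x)=-xe^{x},\qquad \omega(x)=x^2,\qquad K=[-1,1].
\]
Then $f\in\Fc_{st}$, $\omega\in\Wc_{>0}$, $\DOA(f)=\Rb$, and
\[
V_{f,\omega}(x)=1-(1+x)e^{-x}.
\]
The maximum over $K$ is $1$, and the sublevel set is $[-1,\infty)$. The statement of \cite[Theorem~3]{source} is unaffected, since Lemma~\ref{lem:trap} supplies a suitable compact set.

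The same example shows why we rescale time. Since $\int_\rho^\infty dx/(xe^x)<\infty$, the flow of $f$ carries all of $[0,\infty)$ into $[-\rho,\rho]$ in bounded time. The preimage of this interval under $\phi_f(T,\cdot)$ is therefore unbounded for large $T$.

\subsection{Sharpness of the rate}

Let $f(x)=-x$, $g(x)=-(1+\varepsilon)x$, and $\omega(x)=\psi(x)=x^2$. Then
\[
V_{f,\omega}(x)-V_{g,\psi}(x)=\frac{\varepsilon x^2}{2(1+\varepsilon)}.
\]
On any compact $J$ with a nonzero point, both sides of \eqref{eq:main} have order $\varepsilon$ as $\varepsilon\downarrow0$. The linear rate cannot be improved.

\section{Conclusion}

We proved the continuity theorem of \cite{source} by using the time-rescaled flow as a change of coordinates. This reduces robust stability on a compact subset of the domain of attraction to one inequality on a ball, after which one integration gives a Lipschitz estimate. The set $J$ and the radius $r$ depend only on $f$ and $K$.

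The constants involve derivatives of $\Phi$ and $\Phi^{-1}$, and they may be conservative when $T$ is large. Sharper computable constants would help to turn \eqref{eq:main} into practical error bounds for learned Lyapunov operators.

\begin{thebibliography}{9}

\bibitem{genesio}
R.~Genesio, M.~Tartaglia, and A.~Vicino.
On the estimation of asymptotic stability regions: State of the art and new proposals.
\emph{IEEE Transactions on Automatic Control}, 30(8):747--755, 1985.

\bibitem{khalil}
H.~K. Khalil.
\emph{Nonlinear Systems}. Prentice Hall, third edition, 2002.

\bibitem{lan}
Y.~Lan and I.~Mezi\'c.
Linearization in the large of nonlinear systems and Koopman operator spectrum.
\emph{Physica D}, 242(1):42--53, 2013.

\bibitem{liu2026}
J.~Liu.
Verifiable error bounds for physics-informed neural network solutions of Lyapunov and Hamilton--Jacobi--Bellman equations.
arXiv:2603.19545, 2026.

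\bibitem{liu2025}
J.~Liu, Y.~Meng, M.~Fitzsimmons, and R.~Zhou.
Physics-informed neural network Lyapunov functions: PDE characterization, learning, and verification.
\emph{Automatica}, 175:112193, 2025.

\bibitem{source}
A.~Mukherjee, M.~Fitzsimmons, D.~C. Del Rey Fern\'andez, and J.~Liu.
Learning Lyapunov operators for nonlinear systems.
arXiv:2609.18894, 2026.

\bibitem{perko}
L.~Perko.
\emph{Differential Equations and Dynamical Systems}. Springer, third edition, 2001.

\end{thebibliography}

\end{document}
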